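# A Short Proof of Convergence for Regularized Gradient Identification under a Step-Size Margin

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the convergence theorem of Somarakis et al. (2020) for online identification by projected gradient descent with vanishing regularization. We assume bounded data, an asymptotically convex cost that converges together with its set of minimizers, and steps bounded away from zero. The estimates then tend to the minimizer nearest to the prior guess, provided that the margin to the critical step size dominates the regularization weight. This proviso is a necessary correction: the theorem is false as printed, and remains false with a margin proportional to the weight. The proof applies one inequality at one well-chosen iteration.

## 1. INTRODUCTION

A controller that learns while it operates has to minimize a cost that changes with every measurement. That cost may be non-convex at each finite time, and its limit may have many minimizers. Somarakis et al. (2020) address both difficulties by adding a vanishing quadratic term to projected gradient descent. Their Theorem 5 asserts that the estimates converge to the minimizer of the limit cost nearest to a prior guess. It is their main convergence result, and each of their later theorems builds on its hypotheses. They defer the proof to an extended version, which we have not been able to locate.

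*Related Literature* The standard route to such results is iterative regularization (Bakushinskii and Polyak, 1974). See (Xu, 2011), (Yao et al., 2012) and (May, 2019) for gradient projection on a fixed convex cost, (Kassing et al., 2025) for stochastic gradients, and (Popkov, 2005) for tracking a moving minimizer. The route has four parts:

i. Show that each iteration contracts towards the minimizer of the regularized cost.
ii. Bound the motion of that minimizer.
iii. Solve the resulting recursive inequality.
iv. Prove that the path of minimizers converges.

This needs strongly convex regularized costs and a slowly varying weight. The printed hypotheses guarantee neither.

We borrow two ideas. Examining the last iteration at which a sequence fails to decrease is a device of Maingé (2008), which we use in a finite-window form. Measuring progress by a Moreau envelope comes from the work of Davis and Drusvyatskiy (2018) on weakly convex costs.

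*Contribution* Our proof uses no regularization path, contraction estimate or recursive inequality. Among the last $\sqrt t$ iterations we select one that makes almost no progress. A single inequality shows that this iteration takes place near the desired limit, and the later ones can only improve on it. The argument covers every regularization schedule of the original theorem.

That theorem cannot be proved verbatim, because it fails for steps too close to the critical value. We add a step-size margin, whose order is sharp. We also list as hypotheses the two limits to which the original statement refers. Section 7 shows that none of these three conditions can be dropped. The heavy-ball case, with a uniform margin, takes a few more lines.

## 2. NOTATIONS & DEFINITIONS

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\preceq$ for the semidefinite order, and $\rho(\cdot)$ for the spectral radius. Compact sets converge in the Hausdorff distance. The nearest-point map $\mathcal P_\Theta$ onto a compact convex set $\Theta$ is nonexpansive and is characterized by

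$$\langle z-\mathcal P_\Theta[z],\,q-\mathcal P_\Theta[z]\rangle\le 0\qquad\forall\,q\in\Theta. \tag{1}$$

## 3. PROBLEM SETUP

The plant and its controller are

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=x_t+\xi_t,\qquad u_t=-K_ty_t+v_t,$$

with $w_t\sim\mathcal N(\mu,\Sigma)$ and $\xi_t\sim\mathcal N(0,\Xi)$. Candidate values $A_\theta,\mu_\theta,\Sigma_\theta$ depend smoothly on a vector $\theta$, which ranges over a closed ball $\Theta$ centered at the prior guess $\theta_0$. The true parameter is $\theta_*$.

### *3.1 The Cost*

Following Somarakis et al. (2020), let

$$l_t(\theta)=\frac1t\sum_{j=1}^tW_j(\theta),\qquad W_j(\theta)=\log\det\Pi_\theta+r_j^T\,\Pi_\theta^{-1}\,r_j, \tag{2}$$

where $\Pi_\theta=A_\theta\Xi A_\theta^T+\Xi+\Sigma_\theta$ and

$$r_j=y_j-(A_\theta-BK_{j-1})y_{j-1}-Bv_{j-1}-\mu_\theta .$$

We take (2) as a definition and work with one fixed data record.

### *3.2 Standing Hypotheses*

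*Assumption 1.* The sequences $y_t$, $v_t$, $K_t$ are bounded, and $\Pi_\theta\succ0$ on $\Theta$, so that (2) is defined.

*Assumption 2.* The limit $l_*=\lim_t l_t$ exists pointwise on $\Theta$. Moreover, $\ell_tI\preceq\nabla^2l_t\preceq L_tI$ on $\Theta$, with $\ell_t\to\ell_*\ge0$.

Let $\Theta_t$ and $\Theta_*$ be the sets of minimizers of $l_t$ and $l_*$ over $\Theta$.

## 4. PRELIMINARY RESULTS

### *4.1 Regularity of the Cost*

*Proposition 3.* Under Assumptions 1 and 2 there is a constant $G$ such that, on $\Theta$ and for $s\le t$,

$$\|\nabla l_t\|\le G,\qquad \|\nabla l_t-\nabla l_s\|\le 2G\,\frac{t-s}{t}. \tag{3}$$

Furthermore, $l_t\to l_*$ uniformly, and $l_*$ is continuous and convex. It is strongly convex if $\ell_*>0$.

*Proof.* Each $\nabla W_j$ is the same continuous function of $\theta$ and the data, which range over a compact set. Hence $\|\nabla W_j\|\le G$ for some $G$, and (3) follows from

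$$\nabla l_t-\nabla l_s=\frac1t\sum_{s<j\le t}(\nabla W_j-\nabla l_s).$$

Pointwise convergence of $G$-Lipschitz functions on a compact set is uniform. Finally, $l_*-\frac{\ell_*}{2}\|\cdot\|^2$ is the limit of the convex functions $l_t-\frac{\ell_t}{2}\|\cdot\|^2$. ∎

In particular, $\Theta_*$ is non-empty, compact and convex, so the point

$$\theta_{**}=\operatorname{argmin}_{\theta\in\Theta_*}\|\theta-\theta_0\|$$

is well defined.

### *4.2 One Projected Step*

The next inequality does not require convexity, since $m$ may be negative.

*Lemma 4.* Let $g$ be a $C^2$ function with $mI\preceq\nabla^2g\preceq MI$ on $\Theta$. Let $\theta,q\in\Theta$, $\alpha>0$ and $\theta^+=\mathcal P_\Theta[\theta-\alpha\nabla g(\theta)]$. Then

$$\frac{\|\theta-q\|^2-\|\theta^+-q\|^2}{2\alpha}\ \ge\ \frac14\Big(\frac2\alpha-M\Big)\|\theta-\theta^+\|^2+m\Big\|\frac{\theta+\theta^+}{2}-q\Big\|^2+\langle\nabla g(q),\theta^+-q\rangle .$$

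*Proof.* Put $d=\theta-q$ and $d^+=\theta^+-q$. By (1),

$$\alpha\langle\nabla g(\theta),d^+\rangle\le\langle d-d^+,d^+\rangle=\tfrac12\big(\|d\|^2-\|d^+\|^2-\|d-d^+\|^2\big). \tag{4}$$

Write $\nabla g(\theta)=\nabla g(q)+Hd$, where $H$ is the mean of $\nabla^2g$ over the segment $[q,\theta]$. Since $H$ is symmetric, polarization gives

$$4\langle Hd,d^+\rangle\ge m\|d+d^+\|^2-M\|d-d^+\|^2 .$$

Substitute this in (4) and divide by $\alpha$. ∎

## 5. AUGMENTED GRADIENT DESCENT

### *5.1 The Scheme*

Set $g_t=l_t+\frac{\varepsilon_t}{2}\|\cdot-\theta_0\|^2$. Starting in $\Theta$, the estimates follow

$$\hat\theta_{t+1}=\mathcal P_\Theta\big[\hat\theta_t-\alpha_t\nabla g_t(\hat\theta_t)+\beta_t(\hat\theta_t-\hat\theta_{t-1})\big]. \tag{5}$$

We call

$$\gamma_t=\frac{2}{\alpha_t}-L_t-\varepsilon_t$$

the *margin* of the step. The printed bound $\alpha_t<2/(L_t+\varepsilon_t)$ says that $\gamma_t>0$.

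### *5.2 Convergence for Simple Convexity*

*Theorem 5.* Let Assumptions 1 and 2 hold, and let $\Theta_t\to\Theta_*$. Take $\beta_t\equiv0$ and

$$\varepsilon_t=R\big(t^{-\zeta}+\delta\max\{0,-\ell_t\}\big),\qquad R>0,\quad \delta>0,\quad \zeta\in(0,1/2).$$

If $\inf_t\alpha_t>0$ and $\gamma_t/\varepsilon_t\to\infty$, then $\hat\theta_t\to\theta_{**}$.

The margin condition holds whenever $\liminf\gamma_t>0$, for example for any constant step below $2/\limsup L_t$. The original takes $\delta>1$, which we do not need. It also writes $\Theta$ in place of $\Theta_*$ in the definition of $\theta_{**}$, which we read as a misprint.

*Proof.* Translate so that $\theta_0=0$, and put $c=1/(R\delta)$. The schedule satisfies

$$\varepsilon_t\to0,\qquad \varepsilon_t\ge Rt^{-\zeta},\qquad \ell_t\ge-c\,\varepsilon_t .$$

For $\theta\in\Theta$ let

$$E_t(\theta)=\min_{q\in\Theta_t}\big\{c\|\theta-q\|^2+\|q\|^2\big\},$$

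and define $E_*$ in the same way from $\Theta_*$. These functions take values in a fixed interval $[0,C]$. Since $\Theta_t\to\Theta_*$, we have $E_t\to E_*$ uniformly. The continuous function $E_*$ attains its minimum $\|\theta_{**}\|^2$ only at $\theta_{**}$. It therefore suffices to prove that

$$\limsup_t E_t(\hat\theta_t)\le\|\theta_{**}\|^2. \tag{6}$$

*Step 1: select a slow iteration.* Given $t\ge2$, let $N=\lfloor\sqrt t\rfloor$. The $N$ decrements

$$E_t(\hat\theta_s)-E_t(\hat\theta_{s+1}),\qquad t-N\le s<t,$$

sum to at most $C$, so one of them is at most $C/N$. Let $s$ be the last such index. Write $\theta=\hat\theta_s$ and $\theta^+=\hat\theta_{s+1}$, and let $q\in\Theta_t$ attain $E_t(\theta)$. All of these depend on $t$, and the limits below are taken as $t\to\infty$.

The decrements after $s$ are positive, so

$$E_t(\hat\theta_t)\le E_t(\theta^+)\le c\|\theta^+-q\|^2+\|q\|^2 . \tag{7}$$

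The second inequality in (7) and the choice of $s$ give

$$\|\theta-q\|^2-\|\theta^+-q\|^2\le \frac{C}{cN}=O(t^{-1/2}).$$

Since $q$ minimizes $l_t$ over $\Theta$, we have $\langle\nabla l_t(q),\theta^+-q\rangle\ge0$. By (3),

$$\langle\nabla l_s(q),\theta^+-q\rangle\ge-O(t^{-1/2}).$$

Both errors are $o(\varepsilon_s)$, because $\varepsilon_s\ge Rt^{-\zeta}$ and $\zeta<1/2$. Apply Lemma 4 to $g_s$ with $m=(1-c)\varepsilon_s$ and $M=L_s+\varepsilon_s$. Dividing by $\varepsilon_s$ and using $\inf\alpha_t>0$, we obtain

$$\frac{\gamma_s}{4\varepsilon_s}\|\theta-\theta^+\|^2+(1-c)\Big\|\frac{\theta+\theta^+}{2}-q\Big\|^2+\langle q,\theta^+-q\rangle\le o(1). \tag{8}$$

*Step 2: locate it.* The last two terms on the left of (8) are bounded and $\gamma_s/\varepsilon_s\to\infty$, so $\theta-\theta^+\to0$. Let $(\bar\theta,\bar q)$ be any cluster point of $(\theta,q)$. Dropping the first term of (8) gives

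$$\langle\bar q,\bar\theta-\bar q\rangle\le(c-1)\|\bar\theta-\bar q\|^2. \tag{9}$$

The point $\bar q$ lies in the convex set $\Theta_*$ and attains $E_*(\bar\theta)$. Its first-order condition is

$$\langle\bar q+c(\bar q-\bar\theta),\,z-\bar q\rangle\ge0\qquad\forall\,z\in\Theta_*. \tag{10}$$

The point $\bar\theta$ also lies in $\Theta_*$. Indeed, (4) gives $\langle\nabla g_s(\theta),\theta^+-q\rangle\le o(1)$. As $\varepsilon_s\to0$, $\theta-\theta^+\to0$ and $\|\nabla l_s\|\le G$, Taylor's formula yields

$$l_s(\theta)-l_s(q)\le\langle\nabla l_s(\theta),\theta-q\rangle+\tfrac{c\,\varepsilon_s}{2}\|\theta-q\|^2\le o(1).$$

Hence $l_*(\bar\theta)\le l_*(\bar q)=\min_\Theta l_*$.

We may thus take $z=\bar\theta$ in (10), which gives $\langle\bar q,\bar\theta-\bar q\rangle\ge c\|\bar\theta-\bar q\|^2$. Comparison with (9) forces $\bar\theta=\bar q$. Now (10) reads $\langle\bar q,z-\bar q\rangle\ge0$ for all $z\in\Theta_*$, so $\bar q=\theta_{**}$ by (1).

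Consequently $\theta^+$ and $q$ both tend to $\theta_{**}$, and (7) gives (6). ∎

The condition $\Theta_t\to\Theta_*$ follows from uniform convergence when $\Theta_*$ is a single point. In general, it can be replaced by the requirement that $l_*$ be $C^1$ with $\sup_\Theta\|\nabla l_t-\nabla l_*\|=o(t^{-\zeta})$. Use $E_*$ in place of $E_t$ throughout, and this estimate in place of (3) in Step 1.

### *5.3 Convergence for Strong Convexity*

When $\ell_*>0$, Theorem 6 of Somarakis et al. (2020) eventually switches the regularization off and asks that $2\beta_t/\ell_t<\alpha_t<2/L_t$. We require these two inequalities to hold uniformly.

*Theorem 6.* Let Assumptions 1 and 2 hold with $\ell_*>0$. Suppose that, for some $\eta>0$ and all large $t$,

$$\varepsilon_t=0,\qquad\beta_t\ge0,\qquad\alpha_t\ell_t\ge2\beta_t+\eta,\qquad\alpha_tL_t\le2-\eta .$$

Then $\hat\theta_t$ converges to the unique minimizer $\theta_{**}$ of $l_*$.

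*Proof.* Choose $q_t\in\Theta_t$. Then $q_t\to\theta_{**}$ by Proposition 3, and $q_t=\mathcal P_\Theta[q_t-\alpha_t\nabla l_t(q_t)]$. Let $H$ be the mean of $\nabla^2l_t$ over $[q_t,\hat\theta_t]$. For large $t$, the eigenvalues of $(1+\beta_t)I-\alpha_tH$ have modulus at most $1-\eta-\beta_t$. Nonexpansiveness of $\mathcal P_\Theta$ gives

$$\|\hat\theta_{t+1}-q_t\|\le(1-\eta-\beta_t)\|\hat\theta_t-q_t\|+\beta_t\|\hat\theta_{t-1}-q_t\|.$$

Thus the finite number $e=\limsup\|\hat\theta_t-\theta_{**}\|$ satisfies $e\le(1-\eta)e$, and $e=0$. ∎

## 6. ASYMPTOTIC STABILIZATION

*Corollary 7.* In the setting of Theorem 5 or 6, suppose that $\theta_{**}=\theta_*$ and that $\rho(A_{\hat\theta_t}-BK_t)\le\epsilon/3$ for some $\epsilon>0$ and all $t$. Then $\rho(A-BK_t)<\epsilon$ for all large $t$.

*Proof.* The two matrix sequences are bounded, their difference tends to zero, and $\rho$ is uniformly continuous on bounded sets. ∎

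Theorem 8 of Somarakis et al. (2020) replaces "large $t$" by an error tolerance that depends only on $\epsilon$ and the dimensions. No such tolerance exists. For

$$B=I_2,\qquad A_\theta=\begin{bmatrix}0&M\\ \theta&0\end{bmatrix},\qquad K=\begin{bmatrix}0&0\\ \hat\theta&0\end{bmatrix},$$

we have $\rho(A_{\hat\theta}-BK)=0$, while $\rho(A-BK)=\sqrt{M|\theta_*-\hat\theta|}$ with $M>0$ arbitrary.

## 7. NECESSITY OF THE HYPOTHESES

The examples are scalar, with $B=1$, $K_t=v_t=0$, $\theta_0=0$ and $\Theta=[-2,2]$. Except in the last one, we take $A=0$, $\Xi=\Sigma=1$ and $\mu_\theta=\theta$, so that

$$W_t(\theta)=\log2+\tfrac12(y_t-\theta)^2,\qquad L_t=1 .$$

### *7.1 The Margin*

*The printed theorem fails.* Let $y_t\equiv0$, $\ell_t=1$, $\gamma_t=2^{-t-1}$ and $\hat\theta_1=1$. All the printed hypotheses hold, and $\Theta_t=\Theta_*=\{0\}$. However,

$$\hat\theta_{t+1}=-(1-\alpha_t\gamma_t)\hat\theta_t,\qquad 0<\alpha_t\gamma_t<2^{-t},$$

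so $|\hat\theta_t|\ge\prod_{j\ge1}(1-2^{-j})>0$ for all $t$.

The printed heavy-ball theorem fails on the same data. With $\varepsilon_t=0$ and $\beta_t=2-\alpha_t=2^{-t-4}$, we get $|\hat\theta_{t+1}|\ge|\hat\theta_t|-6\cdot2^{-t-4}$. Hence $|\hat\theta_t|\ge5/8$ for all $t\ge1$.

*A margin of order $\varepsilon_t$ is not enough.* Let $y_t\equiv1$, so that $\Theta_t=\Theta_*=\{1\}$. Take the admissible lower bounds $\ell_t=0$ for even $t$ and $\ell_t=-t^{-\zeta}$ for odd $t$. Let $0<\gamma_t=O(\varepsilon_t)$, so that $\alpha_t\to2$.

Suppose that $d_t=\hat\theta_t-1\to0$. The projection is then eventually inactive, and

$$d_{t+1}+d_t=\alpha_t(\gamma_td_t-\varepsilon_t)=-(2+o(1))\,\varepsilon_t .$$

Subtracting consecutive identities gives $d_{t+2}-d_t=-(2R\delta+o(1))\,t^{-\zeta}$ for even $t$. These increments are not summable, a contradiction. Thus no condition $\gamma_t\ge k\varepsilon_t$ with a constant $k$ can replace the margin in Theorem 5.

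### *7.2 The Two Limits*

Bounded data do not ensure that $l_*$ exists. Take $y_t\in\{0,1\}$ with a divergent running mean.

Nor can $\Theta_t\to\Theta_*$ simply be omitted. Let $A_\theta=\theta$, $\mu=0$, $\Xi=0$, $\Sigma=1$ and $y_t=1/\log(t+2)$. Then $W_t=(y_t-\theta y_{t-1})^2$, so $l_*=0$ and $\theta_{**}=0$. Here $l_t'(\theta)=2(a_t\theta-b_t)$, with $a_t\sim b_t\sim1/\log^2t$. Take $\ell_t=L_t=2a_t$ and a small constant step $\alpha$. If $\hat\theta_t\to0$, then $\hat\theta_{t+1}-\hat\theta_t\sim2\alpha/\log^2t$, which is again not summable.

## 8. DISCUSSION

The proof explains the exponent $1/2$. Over $N$ iterations the gradient of the cost changes by $O(N/t)$, while some iteration makes progress at most $O(1/N)$. The two errors balance at $N=\sqrt t$, and the regularization weight has to dominate them.

Our results concern a fixed bounded record and the minimizers of $l_*$. We do not address whether the closed loop produces such a record, whether $\theta_{**}$ is the true parameter, or the probabilistic rates in Theorems 7 and 8 of Somarakis et al. (2020). The sharpness example uses an oscillating weight, and slowly varying weights may tolerate a smaller margin.
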